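# On the Number of Counterexamples Needed to Synthesize Octagons

Claude

*Autonomous unpublished manuscript*

Counterexample-guided inductive synthesis finds a formula by proposing candidates to a verifier and learning from its counterexamples. Jha, Seshia and Zhu proposed to measure the cost of synthesizing *octagons* by the size of their teaching sets. In this paper, we determine the exponent of the number of rounds itself. Consider octagons over $\mathbb Z^d$ with constants bounded by $N$, where $d^2\le N\le d^{O(1)}$. Candidates are octagons, and counterexamples are chosen adversarially. The best deterministic learner needs $d^4$ rounds, up to a factor $O(\log d)$. The best randomized learner needs $d^{3+o(1)}$ expected rounds against a target fixed in advance. Both lower bounds hold for targets with teaching sets of size $O(d^2)$. The randomized upper bound comes from a theorem about arbitrary templates. In particular, for every fixed $\varepsilon>0$, polyhedra in $\mathbb R^d$ with $K$ prescribed normals and integer offsets bounded by $N$ can be synthesized in $O(K^{1+\varepsilon}d\,\mathrm{polylog}\,N)$ expected rounds. The bound available from earlier work is $O(K^2\log N)$. We count rounds only: the randomized learner comes from the minimax theorem, and we do not bound its running time.

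## 1 Problem Definition

In counterexample-guided inductive synthesis (CEGIS) [16], a learner must identify a target set $P$ from a known class. In each round it proposes a candidate $H$ from a fixed language. The verifier accepts if $H=P$. Otherwise it returns a *positive* counterexample in $P\setminus H$ or a *negative* one in $H\setminus P$. This is Angluin's model of equivalence queries [1].

Jha and Seshia [10] related the length of this dialogue to the teaching dimension of Goldman and Kearns [8]. A *teaching set* for $P$ is a set of labeled examples consistent with no other member of the class. Jha, Seshia and Zhu [11] applied this approach to octagons, a standard domain of program analysis [15]. They state, without proof, a formula for the smallest teaching set of an octagon, whose value is $O(d^2)$. They ask for an extension to general polytopes.

A teacher chooses helpful examples, whereas a verifier need not. We therefore study the dialogue directly.

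**Definition 1.1** *A verifier is any rule that chooses a counterexample from the target and all candidates so far, including the current one. For a class $\mathcal C$, let $\mathrm{Det}(\mathcal C)$ be the least number of rounds that a deterministic learner can guarantee for every target and verifier. Let $\mathrm{Rand}(\mathcal C)$ be the least expected number that a randomized learner can guarantee. The target and the verifier's rule are fixed before the learner tosses its coins.*

The closest earlier work concerns boxes. Chen and Maass [6] learn boxes in $\{1,\dots,n\}^K$ in $O(K^2\log n)$ rounds, with boxes as candidates. Auer [3] showed that this is optimal up to a factor $\log K$ for large $n$. Treating each of $K$ constraints as a coordinate gives a bound quadratic in $K$ for any template, and $O(d^4\log N)$ for octagons. The lower bound does not transfer in this way, because a point with $d$ coordinates cannot set the values of $d^2$ constraints independently.

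Randomization is known to help when examples are chosen without seeing the candidate [13, 5]. Short dialogues also exist for verifiers that are random or symmetric [2, 4]. We make none of these assumptions.

## 2 Synthesizing Octagons

Let $S_1,\dots,S_{2d^2}$ be the linear forms $\pm x_i$ and $\pm x_i\pm x_j$, where $i<j$.

**Definition 2.1** *An octagon is a set $\{x\in\mathbb Z^d\mid\bigwedge_k S_k(x)\le c_k\}$ with $c_k\in\mathbb Z\cup\{\infty\}$. The class $\mathrm{Oct}(d,N)$ consists of the octagons with $|c_k|\le N$ for all $k$. Any octagon may be used as a candidate.*

**Definition 2.2** *A template class is given by a set $X$ and functions $f_1,\dots,f_K:X\to\{0,\dots,n\}$. Its targets and its candidates are the sets $\{x\in X\mid\bigwedge_k f_k(x)\le c_k\}$ with $c\in\{0,\dots,n-1\}^K$.*

Our two main results are as follows.

**Theorem 2.1** *Let $d\ge8$ and $N\ge6$. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ such that*

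$$\Omega\big(d^2\min\{N,d^2\}\big)\le\mathrm{Det}(\mathrm{Oct}(d,N))\le O\big(d^2\min\{N,d^2\log N\}\big),$$

$$\Omega\big(d^2\min\{N,d\}\big)\le\mathrm{Rand}(\mathrm{Oct}(d,N))\le C\,d^2\min\{N,d^{1+\varepsilon}(\log N)^C\}.$$

*The lower bounds hold even if the target has a teaching set of size at most $4d^2$ and candidates may be arbitrary conjunctions of constraints on at most two variables each.*

**Theorem 2.2** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $K,n,M\ge2$, and let $\mathcal C$ be a template class in which $(f_1(x),\dots,f_K(x))$ takes at most $M$ values. Then*

$$\mathrm{Rand}(\mathcal C)\le C\,K^{1+\varepsilon}(\log 2n)^C\log M .$$

**Corollary 2.3** *Fix $\varepsilon>0$, a domain $X\subseteq\mathbb R^d$ and normals $a_1,\dots,a_K\in\mathbb R^d$. The class of sets $\{x\in X\mid\bigwedge_k a_k\cdot x\le c_k\}$, with integers $|c_k|\le N$, has a randomized learner that uses candidates from the class and takes $O(K^{1+\varepsilon}d\,(\log 2N)^C)$ expected rounds. The constants depend only on $\varepsilon$.*

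*Proof.* Put $n=2N+1$, and let $f_k(x)$ be $\lceil a_k\cdot x\rceil+N$ truncated to $[0,n]$. These values are determined by membership of $x$ in $Kn$ halfspaces. By the standard bound for arrangements, we may take $M=(Kn+1)^d$. Apply Theorem 2.2 with $\varepsilon/2$. ∎

For $N=\lceil d^a\rceil$ with fixed $a>0$, Theorem 2.1 gives

$$\mathrm{Det}=d^{\,2+\min\{a,2\}+o(1)},\qquad \mathrm{Rand}=d^{\,2+\min\{a,1\}+o(1)}.$$

Thus teaching sets do not determine the cost of CEGIS for octagons. A deterministic dialogue can be as long as the square of the teaching set, and randomization saves a factor of nearly $d$.

The upper bounds in Theorem 2.1 have three sources.

* For $O(d^2N)$, start with every constant equal to $-N$, and raise the constants just enough to include each counterexample. No constant ever exceeds that of the target, and each counterexample raises at least one. By the lower bound, this simple learner is optimal among deterministic learners, up to a constant factor, whenever $N\le d^2$.
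* For $O(d^4\log N)$, run the algorithm of [6] on the truncated values of the $S_k$. A box in these values is an octagon, because the forms are closed under negation.
* The remaining bound is Corollary 2.3 with $K=2d^2$.

Section 3 proves the lower bounds, and Section 4 proves Theorem 2.2.

## 3 Forcing Long Dialogues

Let $m$ be the largest multiple of 4 with $2m\le d$, and let $T=\lfloor N/6\rfloor$. Name $2m$ of the variables $u_1,\dots,u_m,w_1,\dots,w_m$. For a matrix $c\in\{0,\dots,T\}^{m\times m}$, put

$$P_c=\{x\in\mathbb Z^d\cap[-3T,T]^d\mid u_i+w_j\le c_{ij}\text{ for all }i,j\}.$$

Setting the remaining constants to $N$ shows that $P_c\in\mathrm{Oct}(d,N)$. We call $i$ a *row* and $j$ a *column*.

**Lemma 3.1** *Each $P_c$ has a teaching set of size at most $4d^2$ among all octagons.*

*Proof.* The maximum of $u_i+w_j$ on $P_c$ is $c_{ij}$. Every other form has the same maximum on $P_c$ as on the box $[-3T,T]^d$. In both cases the maximum is attained with the variables outside the form set to $-3T$. Take one maximizer per form as a positive example.

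For each of the $2d+m^2$ defining constraints, take one negative example. Set the variable of a box constraint to $T+1$ or $-3T-1$, or set $(u_i,w_j)=(c_{ij},1)$. Set all other variables to $-2T$. This point exceeds the maximum of the corresponding form by one, and exceeds no other maximum.

In a consistent octagon, every constant is therefore at least the maximum of its form on $P_c$, with equality for the defining constraints. Such an octagon is $P_c$. ∎

For $A,B\subseteq\{1,\dots,m\}$ and $1\le t\le T$, let $x(A,B,t)$ have $u_i=t$ for $i\in A$, have $w_j=0$ for $j\in B$, and have all other coordinates equal to $-T$. Then $u_i+w_j=t$ on $A\times B$, and $u_i+w_j\le0$ elsewhere.

Suppose that a candidate $H$ excludes $x=x(A,B,t)$. Choose, by a fixed rule, a constraint of $H$ that $x$ violates. Let $x'$ agree with $x$ on the at most two variables of that constraint, and equal $-T$ elsewhere. Then $x'\notin H$, and there are two cases.

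* The variables are $u_i,w_j$ with $(i,j)\in A\times B$. We say that $H$ *probes* $(i,j)$. Here $x'\in P_c$ exactly when $c_{ij}\ge t$.
* Otherwise, $x'$ belongs to every $P_c$.

Both lower bounds make the learner search repeatedly for the constraint responsible for a negative example, as in the case of boxes [3]. The deterministic bound needs $\Omega(m^2)$ searches among $\Omega(m^2)$ pairs each, although a pair can leave $A\times B$ only with its whole row or column. We achieve this by removing columns temporarily, and later exchanging many of them for a single row.

**Lemma 3.2** *A deterministic learner needs at least $\frac{m^2}{16}\min\{T,m^2/8\}$ rounds for some $P_c$.*

*Proof.* The adversary maintains a set $A$ of rows, initially all of them, and a set of *suspended* columns, initially empty. Let $B$ be the set of columns that are not suspended. It runs stages $t=1,\dots,\min\{T,m^2/8\}$ as follows.

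1. Put $x_t=x(A,B,t)$. If a candidate contains $x_t$, return $x_t$ as a negative example. Otherwise return $x_t'$ as a positive example. Continue until $m^2/16$ distinct pairs have been probed in this stage.
2. Suspend a column $j\in B$ in which at most $m/8$ pairs were probed in this stage. For the duration of this suspension, call a row $i$ *clean* for $j$ if $(i,j)$ was not probed in this stage.
3. If $m/2$ columns are now suspended, choose a row of $A$ that is clean for at least half of them. Delete that row from $A$, and release the columns for which it is clean.

We always have $|B|\ge m/2$, so the column in step 2 exists. Each deletion releases at least $m/4$ columns, and there are at most $m^2/8$ suspensions. Hence $|A|\ge m/2$ throughout. At least three quarters of $A$ is therefore clean for each suspended column, so the row in step 3 exists by averaging.

We check that the answers are consistent at every moment. Let $c_{ij}$ be the last stage in which $(i,j)$ was probed, or 0 if there is none. All positive examples lie in $P_c$.

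To show $x_t\notin P_c$, we need a pair that belonged to $A\times B$ in stage $t$ and has $c_{ij}<t$. If stage $t$ is unfinished, take a pair not yet probed in it. Otherwise let $j$ be the column suspended at its end. If that suspension has ended, let $i$ be the row whose deletion ended it. If it has not, let $i$ be any row of the current $A$ that is clean for $j$. In both cases $(i,j)$ was not probed in stage $t$, and was outside $A\times B$ in all later stages. Thus $c_{ij}<t$.

Each stage takes at least $m^2/16$ rounds, which proves the lemma. ∎

**Lemma 3.3** *A randomized learner needs at least $\frac{m^2}{4}\min\{T,m/2\}$ expected rounds for some $P_c$.*

*Proof.* Put $T'=\min\{T,m/2\}$. Independently for each row $i$, draw a uniformly random sequence of distinct columns $j_1,\dots,j_{T'}$. Set $c_{ij_t}=t-1$, and set the other entries to $T$.

The verifier goes through the stages $(i,t)$, with $t\le T'$, in lexicographic order. In stage $(i,t)$, let $B$ consist of the columns other than $j_1,\dots,j_{t-1}$, and let $x=x(\{i\},B,t)$. If $x\in H$, the verifier returns $x$. If $H$ probes $(i,j_t)$, it passes to the next stage with the same $H$. Otherwise it returns $x'$. After the last stage it answers by any legal rule. These answers are correct, because $j_t$ is the only column $j\in B$ with $c_{ij}<t$.

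Given everything before a stage, $j_t$ is uniform on $B$. Until it is probed, the answers reveal only that the probed columns differ from it. Hence the stage yields at least $(|B|-1)/2\ge m/4$ counterexamples in expectation. There are $mT'$ stages, and averaging gives a fixed target. ∎

## 4 Synthesizing with Random Cuts

We now prove Theorem 2.2. The learner answers each negative example by adding one random constraint that excludes it. The difficulty is that the verifier never confirms a correct constraint, and may leave incorrect ones unrefuted for a long time.

We show that this concealment cannot last. Constraints that remain unrefuted are satisfied by later negative examples, so a few of those examples describe roughly where such constraints lie. We transfer this description to shorter and shorter intervals of time. On very short intervals, it would have to predict the learner's coins.

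The use of few points to control many random constraints is in the spirit of Clarkson [7]. The dyadic decomposition of thresholds is standard (see [14]). Lemma 4.3 adapts the multiplicative updates of Littlestone [12] and of Hardt and Rothblum [9].

### 4.1 The learner

Fix $\varepsilon\in(0,1)$. Put $D=\lceil\log_2(n+1)\rceil$ and $\ell=D+\lceil\log_2K\rceil$. We write $A\lesssim B$ if $A\le\ell^{C}B$ for a constant $C$ that depends only on $\varepsilon$. Entropy, in natural units, is denoted by $\mathrm{Ent}$.

Identify points with the same template values, so that $|X|\le M$. A dialogue with a bounded number of rounds is then a finite game. Suppose that, for every probability distribution on pairs (target, verifier), some learner finishes within $R'$ rounds with probability at least $1/2$. By the minimax theorem, one randomized learner does so for every pair. Restarting it gives at most $2R'$ expected rounds. We therefore fix such a distribution and let the learner know it.

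For integers $0\le v,v'<2^D$, considering the highest differing bit gives

$$v>v'\iff\lfloor v/2^j\rfloor=\lfloor v'/2^j\rfloor+1\ \text{ for some }0\le j<D.\tag{1}$$

A *chain* is a pair $\kappa=(k,j)$ with $1\le k\le K$ and $0\le j<D$. Put $f_\kappa=\lfloor f_k/2^j\rfloor$ and $c_\kappa=\lfloor c_k/2^j\rfloor$, where $c$ describes the target. The *cut* $(\kappa,v)$ is the constraint $f_\kappa(x)<v$, that is, $f_k(x)\le v2^j-1$. It is *valid* if $c_\kappa<v$, and *tight* if $c_\kappa=v-1$. A valid cut holds throughout the target.

The learner keeps a list of cuts, initially empty. It proposes their conjunction with the constraints $f_k\le n-1$. After a positive counterexample, it deletes the cuts that the example violates. After the $t$-th negative counterexample $x_t$, it adds one cut. We call this *step* $t$, and measure time in steps. Every positive counterexample deletes a cut, so a dialogue with $t$ steps has at most $2t+1$ rounds.

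Let $\mathcal F_t$ be the learner's history up to the receipt of $x_t$, or its entire history if the dialogue ends earlier. Put

$$o_t(\kappa)=\Pr[c_\kappa=f_\kappa(x_t)-1\mid\mathcal F_t].$$

For each $k$, retain one chain $\kappa=(k,j)$ that maximizes $o_t$. By (1), it satisfies

$$\Pr[c_\kappa<f_\kappa(x_t)\mid\mathcal F_t]\le\Pr[c_k<f_k(x_t)\mid\mathcal F_t]\le D\,o_t(\kappa).\tag{2}$$

Since $x_t$ is negative, the values $o_t$ of the retained chains sum to at least $1/D$. Values of at most $1/(2DK)$ contribute at most $1/(2D)$. Put $g=\lceil\log_2(2DK)\rceil$. It follows that, for some $b\in\{2^{-1},\dots,2^{-g}\}$, at least

$$p(b)=\lceil1/(4Dgb)\rceil$$

retained chains have $o_t\in(b,2b]$. The learner selects such a $b$, called the *type* of the step, and $p(b)$ such chains, by a fixed rule. It draws one of these chains $\kappa$ uniformly and adds the cut $(\kappa,f_\kappa(x_t))$. Since $o_t(\kappa)>0$, we have $f_\kappa(x_t)\ge1$, so the next candidate belongs to the class.

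Suppose that $R$ is a power of two and that step $R$ is reached with probability at least $1/2$. Our goal is to prove

$$R\lesssim K^{1+6\varepsilon}\log M.\tag{3}$$

We consider only steps $1,\dots,R$, and let $\mathcal F_{R+1}$ also include the choice made in step $R$.

Each step adds a tight cut with conditional probability at least $1/(4DK)$. A chain has only one tight cut, which is never deleted and never added twice. The expected number of steps is therefore at most $4(DK)^2$, and so

$$R\le8(DK)^2\le(DK)^4.\tag{4}$$

Fix a type $b$ that occurs at least $R/(2g)$ times in expectation, and put $p=p(b)$. Then

$$p\le K,\qquad bp\gtrsim1,\qquad b\gtrsim1/K.$$

An *offer* is a pair $a=(t,\kappa)$, where step $t$ has type $b$ and $\kappa$ is one of its $p$ selected chains. Its *level* is $v(a)=f_\kappa(x_t)$. Given $\mathcal F_t$, it is *chosen* with probability $1/p$. There are at most $pR$ offers.

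### 4.2 Arranging offers in tracks

**Lemma 4.1** *There is an integer $r\lesssim1$, and a rule that assigns each offer $(t,\kappa)$ to a numbered pile of $\kappa$ using only $\mathcal F_t$, with the following properties. Levels in a pile are nondecreasing in time. The probability that any pile number exceeds $r$ is at most $b/(4g)$.*

*Proof.* Fix $\kappa$. A *spell* of level $v$ starts when an offer of level $v$ occurs and no spell of that level is running. It ends at the first later time $t$ with $\Pr[c_\kappa=v-1\mid\mathcal F_t]<b/2$. Put a new spell, with all its offers, in the first pile that is empty or whose last spell has ended and has level at most $v$. Levels in each pile are then nondecreasing.

Call a spell valid or tight if its cut is. When a spell starts, it is tight with conditional probability greater than $b$. By (2), it is valid with conditional probability at most $2Db$. Each running spell of lower level accounts for at least $b/2$ of the latter probability, on disjoint events. So at most $4D$ spells of lower level are running.

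Divide the piles into consecutive groups of $4D+1$. A new spell skips a pile only if the last spell there has higher level, or has lower level and is still running. Hence, if a spell is placed beyond group $i$, then group $i$ contains a spell of higher level. If the former is tight, the latter is valid.

Let $S_v$ count the spells of level $v$. Between two such spells, the nonnegative martingale $\Pr[c_\kappa=v-1\mid\mathcal F_t]$ must rise from below $b/2$ to above $b$. The maximal inequality gives $\Pr[S_v>i]\le2^{-i}$. Thus, for any integer $h\ge1$,

$$\mathbb E\sum_v\max\{S_v-h,0\}\le n2^{1-h}.$$

Let $U_i$ be the expected number of spells beyond group $i$, so that $U_0\le R$. All tight spells have the same level. Counting the tight spells beyond group $i$ gives

$$bU_i\le h\Pr[\text{group }i\text{ contains a valid spell}]+n2^{1-h}\le2Dhb\,(U_{i-1}-U_i)+n2^{1-h}.$$

By induction,

$$U_i\le\Big(1-\frac1{1+2Dh}\Big)^iR+\frac{n2^{1-h}}b.$$

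Suitable $h=O(\ell)$ and $i=O(\ell^3)$ make this at most $b/(4gKD)$. Take $r=i(4D+1)$, and sum over the $KD$ chains. ∎

From now on we discard offers whose pile number exceeds $r$. A *track* is a chain together with a pile number at most $r$. The number of tracks is $\Gamma=KDr$, so $p\le\Gamma\lesssim K$. Each track has at most one offer per step.

A *block* is an interval obtained from $\{1,\dots,R\}$ by repeated halving. For an offer $a$ at time $t$ and an integer $\sigma\ge1$, let $B_\sigma(a)$ be the largest block containing $t$ in which the track of $a$ has fewer than $\sigma$ offers before time $t$. The definition gives three properties.

* **(B1)** $B_\sigma(a)$ is determined by $\mathcal F_t$, and grows with $\sigma$.
* **(B2)** At most $\sigma$ offers of one track have the same block $B_\sigma$.
* **(B3)** Unless $B_\sigma(a)=\{1,\dots,R\}$, its parent block contains at least $\sigma$ offers of the track of $a$.

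By (B3), for $\sigma\le pR/\Gamma$ the number of distinct pairs (track of $a$, $B_\sigma(a)$) is at most

$$\Gamma+2(\log_2R)\,pR/\sigma\lesssim pR/\sigma.\tag{5}$$

### 4.3 Systems and summaries

Let $s$ and $L$ be the least powers of two with $s\ge(KD)^{\varepsilon^2}$ and $L\ge(KD)^\varepsilon$. All scales below are powers of two.

**Definition 4.1** *A system of scale $\sigma$ and weight $\beta\ge b$ is a random set $\mathcal E$ of chosen offers such that:*

* **(S1)** *$\Pr[a\in\mathcal E\mid\mathcal F_t]\le\beta/p$ for every offer $a$ at time $t$;*
* **(S2)** *$\mathbb E|\mathcal E|\gtrsim\beta R$;*
* **(S3)** *if $a=(t,\kappa)\in\mathcal E$, then $f_\kappa(x_{t'})<v(a)$ for every later step $t'\in B_\sigma(a)$.*

The chosen offers with tight cuts form a system of weight $2b$ at every scale. Property (S1) holds because the learner's draw is independent of the target given $\mathcal F_t$. By Lemma 4.1, the expected size is at least $bR/(2g)-bR/(4g)$, which gives (S2). Property (S3) holds because a valid cut stays in the list, and negative counterexamples satisfy every cut in the list.

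**Definition 4.2** *A summary of such a system consists of a fixed set $I$ of labels with $\log|I|\lesssim1$, a label $i(a)\in I$ for every offer $a=(t,\kappa)$ that is determined by $\mathcal F_t$, and a random set $Z\subseteq I$. Let $J$ be the expected number of labels in $Z$ that are used by some offer. The summary has quality $\nu$, where $0<\nu\le\beta R$, if:*

* **(C1)** *at most $\sigma$ offers share a label, and they belong to one track;*
* **(C2)** *$i(a)\in Z$ for every $a\in\mathcal E$;*
* **(C3)** *$J\lesssim p\beta R/\nu$;*
* **(C4)** *$\mathrm{Ent}(Z)\lesssim\beta RL(\log M)/\nu$.*

Systems and summaries are used only in the analysis. The sets $\mathcal E$ and $Z$ may depend on the target and on the whole dialogue. Each lemma below may increase the exponents hidden in $\lesssim$. We apply the lemmas $O(\varepsilon^{-2})$ times, so the final exponents depend only on $\varepsilon$.

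The first lemma is the only place where the number of points matters.

**Lemma 4.2** *A system of weight $\beta$ and scale $\sigma$, with $L\le\sigma\le pR/\Gamma$, contains a system of weight $\beta$ and scale $\sigma/L$ that has a summary of quality $\beta\sigma$.*

*Proof.* Put $\sigma'=\sigma/L$. In any outcome, there are at most $pR$ runs of $\sigma'$ consecutive offers of a track. Each run occupies $\sigma'$ distinct steps. A random sample of $\lfloor(R/\sigma')\ln(pR)\rfloor+1$ times meets every run with positive probability. Hence, in each outcome, we can fix a set of $\lesssim R/\sigma'$ steps that meets every run. Call these steps *checkpoints*. The list of checkpoints $t$, together with their points $x_t$, has entropy $\lesssim(R/\sigma')\log M$.

For blocks $B'\subseteq B$, let $\rho(\kappa,B,B')$ be the maximum of $f_\kappa(x_t)$ over the checkpoints in $B$ that come after $B'$. Take it to be 0 if there are none. By (S3), and since levels are positive, every $a=(t,\kappa)\in\mathcal E$ satisfies

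$$v(a)>\rho\big(\kappa,B_\sigma(a),B_{\sigma'}(a)\big).$$

Some index $j$ witnesses this inequality in the sense of (1). Fix a value of $j$ that works for at least $\mathbb E|\mathcal E|/D$ members of $\mathcal E$ in expectation, and keep only those members. They form a system of scale $\sigma'$.

Label every offer by

$$i(a)=\big(\text{track of }a,\ B_\sigma(a),\ B_{\sigma'}(a),\ \lfloor v(a)/2^j\rfloor\big).$$

For every track, with chain $\kappa$, and all blocks $B'\subseteq B$, put in $Z$ the label

$$\big(\text{track},\ B,\ B',\ \lfloor\rho(\kappa,B,B')/2^j\rfloor+1\big).$$

Then (C1) follows from (B2), and (C2) holds by construction. The set $Z$ is a function of the checkpoint list, which gives (C4) with $\nu=\beta\sigma$. Also $\nu\le\beta R$, since $p\le\Gamma$.

For (C3), suppose that an offer $a$ uses a label in $Z$ with blocks $B,B'$. Then $v(a)>\rho(\kappa,B,B')$. Later offers of its track have level at least $v(a)$, so none of those in $B$ after $B'$ occurs at a checkpoint. The track therefore has fewer than $\sigma'$ offers in $B$ after $B'$.

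Fix the track, the block $B$ and the length of $B'$. Any two such blocks $B'$ have the same parent. Otherwise the parent of the later one would lie in $B$ after the earlier one, and would contain $\sigma'$ offers of the track by (B3). So there are at most two choices of $B'$, and each determines one label in $Z$. By (5), $J\lesssim pR/\sigma=p\beta R/\nu$. ∎

The next lemma says that the learner's changing beliefs about a set of small entropy have a short approximate description.

**Lemma 4.3** *Let $Z\subseteq I$ be random, with $\log|I|\lesssim1$, and let $0<\theta<1$. Put $q_t(i)=\Pr[i\in Z\mid\mathcal F_t]$. There is a random sequence $G=(G_1,\dots,G_{R+1})$ of subsets of $I$ such that*

$$\{i\mid q_t(i)>\theta\}\subseteq G_t\subseteq\{i\mid q_t(i)>\theta/4\},\qquad\mathrm{Ent}(G)\lesssim1+\mathrm{Ent}(Z)/\theta.$$

*Proof.* Maintain a distribution $\mu$ on subsets of $I$, initially the law of $Z$. Write $\mu_i$ for the mass of the sets containing $i$. At time $t$, apply the following updates, in a fixed order of priority, as long as one is possible.

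* If $q_t(i)>\theta$ and $\mu_i<\theta/2$, multiply the masses of the sets containing $i$ by $3/2$, and normalize.
* If $q_t(i)\le\theta/4$ and $\mu_i\ge\theta/2$, multiply them by $1/2$, and normalize.

Then put $G_t=\{i\mid\mu_i\ge\theta/2\}$. This set satisfies the required inclusions.

The updates at time $t$ are determined by $\mathcal F_t$. The two kinds increase $\mathbb E[\ln\mu(Z)\mid\mathcal F_t]$ by, respectively,

$$q_t(i)\ln\tfrac32-\ln(1+\mu_i/2)\ge\theta\big(\ln\tfrac32-\tfrac14\big),$$

$$-q_t(i)\ln2-\ln(1-\mu_i/2)\ge\theta(1-\ln2)/4.$$

Both amounts exceed $\theta/14$. We always have $\ln\mu(Z)\le0$, and its initial expectation is $-\mathrm{Ent}(Z)$. So the updates terminate, and their expected total number is at most $14\,\mathrm{Ent}(Z)/\theta$.

The sequence $G$ can be reconstructed from the time, label and kind of each update. Encoding this list with a terminating symbol takes $\lesssim1$ bits per symbol. Entropy is at most the expected length of a prefix code, which proves the bound. ∎

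We can now pass to a smaller scale. Either the summary survives, or the new system is heavy enough for Lemma 4.2 to supply another one.

**Lemma 4.4** *Suppose that a system of weight $\beta$ and scale $\sigma\ge s$ has a summary of quality $\nu$. Then there is a system of weight $\beta'\ge\beta$ and scale $\sigma'=\sigma/s$ that either has a summary of quality $\nu$ or satisfies $\beta'\sigma'\gtrsim\nu/s$.*

*Proof.* For an offer $a$, put

$$e(a)=1+\max B_{\sigma'}(a),\qquad\varphi(a)=\Pr[a\in\mathcal E\mid\mathcal F_{e(a)}].$$

By (B1), $e(a)$ is known when the offer is made. Hence $\mathbb E\sum_a\varphi(a)=\mathbb E|\mathcal E|$.

Only chosen offers have $\varphi(a)>0$, and there are at most $R$ of them. Terms of size at most $\mathbb E|\mathcal E|/(2R)$ therefore contribute at most half of the expected sum. This threshold is $\gtrsim1/K$, so the other terms fall into $\lesssim1$ intervals $(\theta,2\theta]$ with $\theta\in\{1/2,1/4,\dots\}$. Fix $\theta$ whose interval contributes $\gtrsim\beta R$, and define

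$$\mathcal E'=\{a\mid\varphi(a)>\theta\},\qquad\beta'=\beta/\theta.$$

This is a system of weight $\beta'$ and scale $\sigma'$. Markov's inequality gives (S1), and the choice of $\theta$ gives (S2). The condition in (S3) at scale $\sigma'$ is determined by $\mathcal F_{e(a)}$ and is implied by $a\in\mathcal E$. It therefore holds whenever $\varphi(a)>0$.

Let $q_t(i)=\Pr[i\in Z\mid\mathcal F_t]$. Call an offer $a$ at time $t$ *anticipated* if $q_t(i(a))>\theta/64$. By (C1),

$$\mathbb E\sum_{a=(t,\kappa)}q_t(i(a))=\mathbb E\,|\{a\mid i(a)\in Z\}|\le J\sigma.$$

So the expected number of anticipated offers is at most $64J\sigma/\theta$. Being anticipated is determined by $\mathcal F_t$. By (S1) and (C3), the expected number of anticipated offers in $\mathcal E'$ is at most

$$\frac{\beta'}p\cdot\frac{64J\sigma}\theta\lesssim\beta'R\cdot\frac{\beta'\sigma}\nu.$$

If this expected number is at least $\mathbb E|\mathcal E'|/2$, then (S2) gives $\beta'\sigma\gtrsim\nu$. This is the second alternative.

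Otherwise, remove the anticipated offers from $\mathcal E'$, which remains a system. Apply Lemma 4.3 with thresholds $\theta$ and $\theta/16$, obtaining sequences $G$ and $G^-$. Define

$$i'(a)=\big(i(a),B_{\sigma'}(a)\big),$$

$$Z'=\{(i,B)\mid i\in G_{1+\max B},\text{ and }i\notin G_t^-\text{ for some }t\in B\}.$$

We verify that this summary has quality $\nu$.

Property (C1) follows from the old (C1) and (B2).

For (C2), let $a\in\mathcal E'$ occur at time $t$. The old (C2) gives $q_{e(a)}(i(a))\ge\varphi(a)>\theta$, so $i(a)\in G_{e(a)}$. Also $q_t(i(a))\le\theta/64$, so $i(a)\notin G_t^-$. Hence $i'(a)\in Z'$.

For (C4), the set $Z'$ is a function of $G$ and $G^-$. Using $\nu\le\beta R$, we get

$$\mathrm{Ent}(Z')\lesssim1+\mathrm{Ent}(Z)/\theta\lesssim\beta'RL(\log M)/\nu.$$

For (C3), fix an old label $i$ and a block length. Let $\tau_i$ be the first time at which an offer uses $i$. This is a stopping time, and we condition on $\mathcal F_{\tau_i}$ when it is finite. If $(i,B)\in Z'$, then $q_t(i)\le\theta/16$ at some time in $B$, and $q_{1+\max B}(i)>\theta/4$.

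Consider the blocks $B$ of the fixed length for which $(i,B)$ is used and belongs to $Z'$. At most one of them contains $\tau_i$. It requires the martingale $q_t(i)$ to exceed $\theta/4$ after $\tau_i$, which has probability at most $4q_{\tau_i}(i)/\theta$. The other blocks lie after $\tau_i$ and give disjoint upcrossings of $[\theta/16,\theta/4]$. By Doob's upcrossing inequality, their expected number is at most $16q_{\tau_i}(i)/(3\theta)$. Finally,

$$\mathbb E\sum_{i:\,\tau_i<\infty}q_{\tau_i}(i)=J.$$

Summing over labels and block lengths gives $J'\le10(1+\log_2R)J/\theta\lesssim p\beta'R/\nu$. ∎

At a small scale, no summary can have high quality.

**Lemma 4.5** *If a system of scale $\sigma$ has a summary of quality $\nu$, then $\nu\lesssim\sigma+L\log M$.*

*Proof.* For a fixed set $z\subseteq I$, let $W_z$ count the offers with label in $z$, and let $Y_z$ count those that are chosen. If a step has $w$ such offers, it chooses one of them with conditional probability $w/p$. Since $1+(e-1)w/p\le e^{2w/p}$, successive conditioning gives

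$$\mathbb E\exp(Y_z-2W_z/p)\le1.$$

Let $\pi$ be the law of $Z$. By Jensen's inequality,

$$\mathbb E\big[Y_Z-2W_Z/p+\ln\pi(Z)\big]\le\ln\mathbb E\sum_z\pi(z)\exp(Y_z-2W_z/p)\le0.$$

We have $|\mathcal E|\le Y_Z$ by (C2), and $\mathbb EW_Z\le J\sigma$ by (C1). Therefore

$$\beta R\lesssim\mathbb E|\mathcal E|\le\frac{2J\sigma}p+\mathrm{Ent}(Z)\lesssim\frac{\beta R}\nu(\sigma+L\log M).\qquad∎$$

### 4.4 Proof of Theorem 2.2

If $pR/\Gamma<L$, then $R<\Gamma L\lesssim K^{1+\varepsilon}$, and (3) holds. Otherwise, let $\sigma_0\ge L$ be the largest power of two not exceeding $pR/\Gamma$. Apply Lemma 4.2 to the system of chosen tight offers at scale $\sigma_0$. We obtain a system with a summary of quality

$$\nu_0=2b\sigma_0\ge bpR/\Gamma\gtrsim R/K.$$

As long as the current scale is at least $sL$, apply Lemma 4.4. If its second alternative occurs, follow it with Lemma 4.2. Each iteration thus produces a system with a summary, in one of two ways.

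* The scale is divided by $s$, and the quality is unchanged.
* The scale is divided by $sL$, and the quality $\nu$ is replaced by one that is $\gtrsim\nu/s$.

By (4), $\sigma_0\le R\le(KD)^4$. Hence there are at most $4/\varepsilon^2$ iterations, of which at most $4/\varepsilon$ are of the second kind. The final scale is less than $sL$, and the final quality is $\gtrsim\nu_0/s^{4/\varepsilon}$. Lemma 4.5 gives

$$\frac R{Ks^{4/\varepsilon}}\lesssim sL+L\log M.$$

Since $s\lesssim K^{\varepsilon^2}$ and $L\lesssim K^\varepsilon$, this proves (3).

The constants in (3) do not depend on the distribution of targets and verifiers. Take $R$ to be the least power of two exceeding that bound. For every distribution, the learner then finishes within $2R+1$ rounds with probability at least $1/2$. By the reduction in Section 4.1,

$$\mathrm{Rand}(\mathcal C)\lesssim K^{1+6\varepsilon}\log M.$$

The hidden factor $\ell^C$ is $O(K^\varepsilon D^C)$. Replacing $\varepsilon$ by $\varepsilon/7$ proves Theorem 2.2, and completes the proof of Theorem 2.1. ∎

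## 5 Future Work

Theorem 2.2 shows that a randomized learner with few rounds exists. It remains open whether $d^{3+o(1)}$ rounds can be achieved for octagons in polynomial time, even with an SMT solver available to the learner. We also do not know whether the factor $K^\varepsilon$ can be replaced by a power of $\log K$. For deterministic learners and $N\ge d^2$, our bounds differ by a factor $\log N$, which becomes significant when the constants have polynomially many bits.
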